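\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\B}{\mathbf B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\ii}{\mathrm i}
\newcommand{\hmin}{h_{\min}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}

\title{A phase transition and the exact minimax risk for the global regularity of a multifractional Brownian motion}
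\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the minimum of the Hurst function of a multifractional Brownian motion from $n$ equidistant observations. The Hurst function is $\eta$-H\"older, its minimum is at most $H<\eta$, and its set of minimizers is arbitrary. We prove that the minimax risk has order $(n\ln n)^{-\eta/(2\eta+1)}$ if and only if $2(\eta-H)\ge\eta/(2\eta+1)$, and we find its exact asymptotic constant throughout this region. Outside the region every estimator is polynomially slower, and in an explicit adjacent zone the minimax rate is $n^{-2(\eta-H)}/\ln n$. We also give an estimator without tuning parameters whose risk is $O(1/(\sqrt n\ln n))$ when a $C^2$ Hurst function is minimal on an interval.
\end{abstract}

\noindent{\bf Keywords:} exact constant, Hurst function, minimax risk, multifractional Brownian motion, quadratic variation

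\section{Introduction}

The roughness of a fractional Brownian motion (fBm) is described by one number, its Hurst index. This number can be recovered very accurately from high frequency data \cite{IL97,BF18}. Multifractional Brownian motion (mBm), which goes back to \cite{PL95,BJR97}, models signals whose roughness changes with time. Let $W$ be a Hermitian complex Gaussian white noise and consider the real field
\begin{equation}\label{field}
\B(t,K):=\frac1{c_K}\int_\R\frac{e^{\ii tx}-1}{|x|^{K+1/2}}\,W(dx),\qquad
c_K^2:=\frac{2\pi}{\Gamma(2K+1)\sin(\pi K)},\qquad K\in(0,1).
\end{equation}
For fixed $K$ this is a standard fBm. The normalized mBm with Hurst function $h:[0,1]\to(0,1)$ is $B^h_t:=\B(t,h(t))$. When $h$ is smooth enough, the global H\"older regularity of its paths is
\[
\hmin:=\min_{t\in[0,1]}h(t).
\]
Our subject is the estimation of $\hmin$ from $B^h_0,B^h_{1/n},\dots,B^h_1$.

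Most statistical work on mBm concerns the local value $h(t)$; see \cite{Coe05,BS13,SH20}. The global problem was treated by Lebovits and Podolskij \cite{LP16}. They showed that a ratio of two quadratic variations gives a consistent estimator when $h$ is $C^2$ and its set of minimizers has a simple form. They obtained no rate of convergence, and pointed out that the bias of their estimator can be logarithmic. A related question was raised by Mies and Wilkens \cite{MW25}: the known estimators for mBm deteriorate when $h$ is rough, and it was not clear whether the estimators or the model are responsible.

We consider $\eta$-H\"older functions with $\hmin\le H<\eta$ and show that the problem changes its nature at
\[
H=\eta-\frac{\eta}{4\eta+2}.
\]
Up to and including this level, the minimax risk is asymptotic to a constant times $(n\ln n)^{-\eta/(2\eta+1)}$, and we identify the constant for every $\eta>0$. Above this level no estimator attains the exponent $\eta/(2\eta+1)$. The reason is that tiny fast oscillations of $h$ add variance to the increments of $B^h$, and can imitate a much deeper dip of $h$.

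Section 2 recalls earlier results and states ours. Section 3 contains the proofs.

\section{Background and main results}

\subsection{Basic properties and earlier estimators}

The field \eqref{field} has covariance
\begin{equation}\label{cov}
\E[\B(t,K)\B(t',K')]=\varkappa(K,K')\big(t^{K+K'}+t'^{K+K'}-|t-t'|^{K+K'}\big),\qquad
\varkappa(K,K'):=\frac{c^2_{(K+K')/2}}{2c_Kc_{K'}}.
\end{equation}
By a \emph{filter} we mean a nonzero real vector $a=(a_0,\dots,a_q)$ with $\sum a_j=\sum ja_j=0$. For a set $I$ of consecutive integers in $\{0,\dots,n-q\}$, called a \emph{block}, put
\[
Q_I:=\frac1{|I|}\sum_{i\in I}\Big(\sum_ja_jB^h_{(i+j)/n}\Big)^2,\qquad
v_n(K):=-\frac{n^{-2K}}2\sum_{j,l}a_ja_l|j-l|^{2K}>0 .
\]
Thus $\E Q_I=v_n(K)$ when $h\equiv K$.

Let $\eta>0$ and $k:=\lceil\eta\rceil-1$. We write $\cC^\eta_L(J)$ for the set of functions on the interval $J$ that satisfy $|f^{(k)}(x)-f^{(k)}(y)|\le L|x-y|^{\eta-k}$. We also set
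\[
\eta_1:=\eta\wedge1,\qquad \eta_2:=\eta\wedge2,\qquad \gamma:=\frac{\eta}{2\eta+1}.
\]
The result that we improve is the following.

\begin{theo}[\cite{LP16}]\label{thLP}
Let $h\in C^2([0,1])$ and suppose that $\{h=\hmin\}$ is a finite union of intervals and points. If it contains no interval, suppose also that at each of its points $x_j$ the first nonvanishing left and right derivatives of $h$ exist, are continuous and have a common order $p_j$. Then
\[
\frac1{2\ln2}\ln\frac{\sum_i(B^h_{(i+2)/n}-B^h_{i/n})^2}{\sum_i(B^h_{(i+1)/n}-B^h_{i/n})^2}\longrightarrow\hmin\qquad\text{in probability.}
\]
\end{theo}

The closest quantitative results concern $h$ itself. Under the condition $\max h<\eta$, Bardet and Surgailis \cite{BS13} obtain uniform rates on compact subsets of $(0,1)$, which are polynomially slower than $n^{-\gamma}$. Their bound on the bias \cite[Proposition 1]{BS13} contains the term $n^{-2(\eta_2-\max h)}$. For sufficiently smooth $h$, Shen and Hsing \cite{SH20} show that $(n\ln^2n)^{-\gamma}$ is the optimal rate for local estimation. Mies and Wilkens \cite{MW25} reach the exponent $\gamma$ for rough $h$ in a different model, the It\^o-mBm.

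\subsection{Optimal estimation of $\hmin$}

Fix $\eta,L>0$ and $0<\underline H<H<\overline H<1$ with $H<\eta$. Define
\[
\cH:=\{h\in\cC^\eta_L([0,1]):\ \underline H\le h\le\overline H,\ \hmin\le H\},\qquad
\cR_n:=\inf_{T}\sup_{h\in\cH}\E|T-\hmin|,
\]
where $T$ ranges over all measurable functions of the observations. Nothing is assumed about the minimizers of $h$, and $\max h$ may exceed $\eta$.

We begin with an estimator that uses none of these parameters. Take $a=(1,-2,1)$, so that $v_n(K)=(4-4^K)n^{-2K}$. This formula defines a decreasing bijection from $(-\infty,1)$ onto $(0,\infty)$. Call a block dyadic if it equals $\{lm,\dots,(l+1)m-1\}$ with $l$ an integer and $m$ a power of two. Set
\[
\ell_m:=\ln\frac{en}m,\qquad \pi_m:=9\sqrt{\frac{\ell_m}m}+28\frac{\ell_m}m,\qquad
\widetilde v:=\max_{I\text{ dyadic}}\frac{Q_I}{1+\pi_{|I|}},\qquad \widetilde h_n:=v_n^{-1}(\widetilde v)\vee0 .
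\]
Scale-dependent penalties of this kind are due to D\"umbgen and Spokoiny \cite{DS01}.

\begin{prop}\label{prop}
There is a constant $C$ such that, for all $n\ge2$, all $h\in\cH$ and all intervals $J\subset[0,1]$ of length $|J|\ge n^{-1}\ln^3n$,
\[
\E|\widetilde h_n-\hmin|\le C\bigg(\sup_Jh-\hmin+\frac1{\ln n}\sqrt{\frac{\ln(e/|J|)}{n|J|}}
+\frac{\ln^2n}{n^{\eta_1}}+\frac{n^{-2(\eta_2-\hmin)}}{\ln n}\bigg).
\]
\end{prop}

Hence $\widetilde h_n$ converges at a polynomial rate as soon as $h$ is H\"older of some order larger than $\hmin$. In the setting of Theorem \ref{thLP} its risk is $O((n\ln n)^{-p/(2p+1)})$, with $p=\max_jp_j$, when the minimizers are isolated. The risk is $O(1/(\sqrt n\ln n))$ when they include an interval, which is the rate of the parametric fBm model. The latter case was left open in \cite{LP16}.

The main result involves two more exponents and one constant:
\begin{gather}
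\beta:=2(\eta-H),\qquad \gamma_*:=\frac{\eta}{\eta+2H+1},\notag\\
\Lambda:=\inf\big\{\|f-g\|_{L^2(\R)}:\ f,g\in\cC^\eta_1(\R),\ f\ge0,\ g(0)\le-1\big\}.\label{Lambda}
\end{gather}
For $\eta\le1$, every admissible pair satisfies $f(x)-g(x)\ge1-|x|^\eta$. So the pair $f=0$, $g=-(1-|x|^\eta)_+$ is optimal, and $(2\eta+1)\Lambda^2=4\eta^2/(\eta+1)$. Note also that each of the inequalities $\beta<\gamma$ and $\beta\le\gamma_*$ implies $2H>\eta$, and hence $\gamma_*<\gamma$. The three cases below are therefore disjoint and exhaustive.

\begin{theo}\label{main}
As $n\to\infty$, the following statements hold.
\begin{itemize}
\item[(i)] If $\beta\ge\gamma$, then
\[
\cR_n\sim\tfrac12\,L^{1/(2\eta+1)}\big((2\eta+1)\Lambda^2\,n\ln n\big)^{-\gamma}.
\]
\item[(ii)] If $\gamma_*<\beta<\gamma$, then $\cR_n\asymp n^{-\beta}/\ln n$.
\item[(iii)] If $\beta\le\gamma_*$, then $n^{-\gamma_*-o(1)}\le\cR_n\le Cn^{-\beta}/\ln n$.
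\end{itemize}
In particular, $\cR_n\le n^{-\gamma+o(1)}$ holds if and only if $H\le\eta-\eta/(4\eta+2)$. The lower bounds in (ii) and (iii) also hold for the estimation of $h(1/2)$ over $\cH$.
\end{theo}

Case (i) covers every $H$ when $\eta\ge(3+\sqrt{41})/8\approx1.175$. In particular, the smoothness assumed in Theorem \ref{thLP} yields the rate $(n\ln n)^{-2/5}$, with an optimal constant and with no condition on the minimizers. For Lipschitz functions we get $\cR_n\sim\frac12(L/(2n\ln n))^{1/3}$ if $H\le5/6$, and $\cR_n\asymp n^{-2(1-H)}/\ln n$ if $5/6<H<\sqrt3/2$. For $\eta\le1$, Proposition \ref{prop} with $|J|=(n\ln n)^{-1/(2\eta+1)}$ shows that $\widetilde h_n$ attains the rates in (i) and (ii) adaptively.

The last assertion of the theorem answers the question of \cite[Section 4]{MW25} for the harmonizable mBm \eqref{field}: the loss caused by a rough Hurst function is intrinsic.

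\begin{rem}
Exact constants in Gaussian regression and white noise were found by Korostelev \cite{Kor93} and Donoho \cite{Don94} for the uniform norm, and by Lepskii \cite{Lep93} for the maximum of a signal. The use of an extremal problem in (i), and of a kernel derived from it, follows this line of work. Taking logarithms before smoothing is an idea of \cite{SH20}, and the truncated second moment method is standard \cite{IS03}. Concealing a change of variance by a rough random function with matched moments comes from Wang, Brown, Cai and Levine \cite{WBCL08}. The additional difficulty here is that this function is multiplied by the random field $\partial_K\B$, which is correlated with the observations.
\end{rem}

\begin{rem}
We do not determine the exact rate in case (iii), and we do not treat $H\ge\eta$. Our model is the normalized mBm, as in \cite{LP16}, and unlike the ratio in Theorem \ref{thLP} our estimators use the normalization. Multiplying the data by an unknown $\sigma>0$ moves $\widetilde h_n$ by at most $|\ln\sigma|/\ln n$, so its consistency is unaffected.
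\end{rem}

\section{Proofs}

The letters $C$ and $c$ stand for positive constants that do not depend on $n$ or on $h\in\cH$, and $n$ is assumed large. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$, uniformly over $\cH$. Our estimators are bounded, so such complements do not affect the risk bounds.

On an interval of length one, bounds on the H\"older constant and on the $L^2$ norm of a function imply bounds on its derivatives of order at most $k$. This follows from Taylor's formula and the equivalence of norms on polynomials. In particular, $|h(t)-h(t')|\le C|t-t'|^{\eta_1}$ on $\cH$.

If $Z=\sum\lambda_j(G_j^2-1)$ with independent standard normal $G_j$, the inequality $\ln\E e^{t(G_j^2-1)}\le t^2/(1-2|t|)$, $|t|<1/2$, gives the familiar bound
\begin{equation}\label{quad}
\PP\big(|Z|>\sqrt{2x\var Z}+2x\max_j|\lambda_j|\big)\le2e^{-x},\qquad x>0.
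\end{equation}
Finally, differentiation and a change of variables in \eqref{field} show that
\begin{equation}\label{incr}
\|\partial_K^p\B(t,K)-\partial_K^p\B(t',K)\|_{L^2(\PP)}\le C_p|t-t'|^K\big(1+|\ln|t-t'||\big)^p
\end{equation}
for $t,t'\in[0,1]$ and $K\in[\underline H,\overline H]$. By the theorems of Kolmogorov and Fernique, we may assume that $\B$ is smooth in $K$ and that $\Xi:=1+\sup(|\partial_K\B|+|\partial_K^2\B|)$ has Gaussian tails, the supremum being taken over this range.

\subsection{Proof of Proposition \ref{prop}}

Fix a filter $a$. Write $t_i=i/n$, $h_i=h(t_i)$ and $U_i:=\sum_ja_j\B(t_{i+j},h_i)$. By \eqref{cov}, we have $\var U_i=v_n(h_i)$ and $\operatorname{corr}(U_i,U_j)=r_a(h_i,h_j,i-j)$. Here $r_a(K,K',l)$ equals $\sum_{j,j'}a_ja_{j'}|l+j-j'|^{K+K'}$ times a continuous function of $(K,K')$. By Taylor's formula,
\begin{equation}\label{decay}
|r_a(K,K',l)|\le C(1+|l|)^{-2}
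\end{equation}
locally uniformly in $(K,K')\in(0,1)^2$. So the correlation matrix of $(U_i)$ has bounded operator norm.

\begin{lem}\label{freeze}
W.o.p., for all blocks $I$, with $m=|I|$ and $h_I=\min_{i\in I}h_i$,
\[
\Big|Q_I-\frac1m\sum_{i\in I}U_i^2\Big|\le C\big(n^{-2h_I-\eta_1}\ln^3n+n^{-h_I-\eta_2}m^{-1/2}\ln^2n+\Xi^2n^{-2\eta_2}\big).
\]
\end{lem}

\begin{proof}
We have $\sum_ja_jB^h_{t_{i+j}}=U_i+V_i+V_i'$, where
\[
V_i:=\sum_ja_j\B(t_i,h_{i+j}),\qquad
V_i':=\sum_ja_j\int_{h_i}^{h_{i+j}}\big(\partial_K\B(t_{i+j},K)-\partial_K\B(t_i,K)\big)\,dK .
\]
Since $|\sum_ja_jh_{i+j}|\le Cn^{-\eta_2}$, a Taylor expansion in $K$ gives $|V_i|\le C\Xi n^{-\eta_2}$. By \eqref{incr}, w.o.p.\ $|U_i|\le n^{-h_i}\ln n$ and $|V_i'|\le n^{-h_i-\eta_1}\ln^2n$ for all $i$. This controls every term of the square except $U_iV_i$. By \eqref{cov},
\[
\E[U_i\B(t_i,K)]=\varkappa(h_i,K)\,n^{-h_i-K}\sum_ja_j\big((i+j)^{h_i+K}-j^{h_i+K}\big).
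\]
The last sum and its $K$-derivative are bounded uniformly in $i$, because $a$ annihilates affine functions and $2\overline H<2$. Using $\sum a_j=0$ once more, we get $|\E U_iV_i|\le Cn^{-2h_i-\eta_1}\ln n$. Moreover,
\[
\var\sum_{i\in I}U_iV_i\le2\,\|\cov(U_i)_{i\in I}\|_{\op}\sum_{i\in I}\E V_i^2\le Cmn^{-2h_I-2\eta_2}.
\]
Now apply \eqref{quad} with $x=\ln^2n$ to each of the at most $n^2$ blocks.
\end{proof}

Let now $a=(1,-2,1)$ and $v_*:=v_n(\hmin)$. The numbers $r_a(K,K,l)$ sum to zero over $l\in\Z$. They are proportional to fourth differences of $|x|^{2K}$, so they have constant sign for $|l|\ge2$. Hence $\sum_l|r_a(K,K,l)|\le6$. By \eqref{decay} and uniform continuity, the covariance matrix of $(U_i)$ has norm at most $7v_*$ for large $n$. Thus \eqref{quad} gives, for $Z_I:=(mv_*)^{-1}\sum_{i\in I}(U_i^2-\E U_i^2)$,
\begin{equation}\label{ZI}
\PP\big(|Z_I|>\sqrt{28x/m}+14x/m\big)\le2e^{-x}.
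\end{equation}
Since $\hmin\le H<\eta_2$, the error in Lemma \ref{freeze} is at most $v_*(m^{-1/2}+e_n)$, where
\[
e_n:=C\big(n^{-\eta_1}\ln^3n+\Xi^2n^{-2(\eta_2-\hmin)}\big).
\]
Consequently, w.o.p.,
\[
\ln(\widetilde v/v_*)\le e_n+\sum_{I\text{ dyadic}}\big(Z_I+|I|^{-1/2}-\pi_{|I|}\big)_+ .
\]
Integrating \eqref{ZI} over $x\ge2\ell_m$ shows that a block of size $m$ contributes at most $Cm^{-1/2}(m/n)^2$ in expectation. There are at most $n/m$ such blocks, so the sum has expectation $O(n^{-1/2})$.

For the opposite bound, let $D:=\sup_Jh-\hmin$. We may assume that $D\le1/\ln n$, since otherwise an interval of length $n^{-1/2}$ containing a minimizer gives a better bound. Choose a dyadic block $I$ of size $m\ge n|J|/8$ with $t_i\in J$ for $i\in I$. Then w.o.p.
\[
Q_I/v_*\ge e^{-CD\ln n}-|Z_I|-m^{-1/2}-e_n ,
\]
and the three subtracted terms are smaller than any fixed positive constant. It follows that
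\[
\ln(\widetilde v/v_*)\ge-C(D\ln n+|Z_I|+\pi_m+e_n).
\]
Taking expectations and using $|(\ln v_n)'|\ge2\ln n$ completes the proof. \qed

\subsection{Proof of Theorem \ref{main}: upper bounds}

\subsubsection{The extremal problem}

For $R\ge1$, define $\Lambda_R$ by \eqref{Lambda} with $[-R,R]$ in place of $\R$.

\begin{lem}\label{ext}
\begin{itemize}
\item[(a)] The infimum \eqref{Lambda} is unchanged if we require $f,g\in C_c^\infty(\R)$ and, when $\eta\le1$, also $f=0$.
\item[(b)] We have $0<\Lambda_R\uparrow\Lambda<\infty$ as $R\to\infty$.
\item[(c)] There are $b\in\R$ and a bounded function $w$, supported in $[-R,R]$ and with $\int w=1$, such that for all $f,g\in\cC_1^\eta([-R,R])$ with $f\ge0$,
\[
\int wf\ge b,\qquad \int wg\le g(0)+1+b-\Lambda_R\|w\|_2 .
\]
\end{itemize}
\end{lem}

\begin{proof}
(a) Take an admissible pair, with $f=0$ if $\eta\le1$. Then $|f^{(j)}(x)|\le C(1+|x|)^{\eta-j}$ for $j\le k$, and likewise for $g$. Let $\chi(x)=\chi_0(A^{-1}\ln(1+x^2))$, where $\chi_0\in C_c^\infty$ and $0\le\chi_0\le1=\chi_0(0)$. For large $A$ we have $|\chi^{(j)}(x)|\le\varepsilon(1+|x|)^{-j}$ for $1\le j\le k+1$. For $|y|\le|x|$,
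\[
|f^{(k)}(y)|\,|\chi(x)-\chi(y)|\le C\varepsilon(1+|y|)^{\eta-k}\ln\frac{1+|x|}{1+|y|}\le C\varepsilon|x-y|^{\eta-k}.
\]
So $f^{(k)}\chi$ is $(\eta-k)$-H\"older with constant $1+C\varepsilon$. The other terms of Leibniz's formula for $(f\chi)^{(k)}$ have derivatives bounded by $C\varepsilon(1+|x|)^{\eta-k-1}$, so their H\"older constants are at most $C\varepsilon$. Hence $f\chi,g\chi\in\cC^\eta_{1+C\varepsilon}(\R)$. Convolve both with a narrow nonnegative mollifier. Neither operation increases $\|f-g\|_2$. A multiplication and a dilation by factors close to one restore the constraints.

(b) Clearly $\Lambda_R$ is nondecreasing and $\Lambda_R\le\Lambda<\infty$. Each difference $u=f-g$ lies in $\cC_2^\eta$ and has $u(0)\ge1$. Families of such $u$ that are bounded in $L^2$ are precompact for locally uniform convergence, so $\Lambda_R>0$.

Take pairs $(f_R,g_R)$ that are optimal up to $1/R$. After division by $|g_R(0)|$ we have $g_R(0)=-1$. Along a subsequence, $f_R-g_R$ converges locally uniformly to some $u\in\cC_2^\eta(\R)$ with $u(0)\ge1$ and $\|u\|_2\le\lim\Lambda_R$.

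If $\eta\le2$, then $f_R(0)$ is bounded. So is $f_R'(0)$ when $\eta>1$, because $0\le f_R(\pm1)\le f_R(0)\pm f_R'(0)+1$. A further subsequence of $(f_R,g_R)$ therefore converges to an admissible pair with difference $u$.

If $\eta>2$, replace $u$ by its even part. Then $u'(0)=0$ and $u''$ is bounded. For large $A$, the functions $f(x)=\frac12(u(x)-u(0))+Ax^2$ and $g=f-u$ form an admissible pair. In both cases $\Lambda\le\lim\Lambda_R$.

(c) Let $u$ be the element of least norm in the $L^2([-R,R])$-closure of the convex set of admissible differences. It lies in $\cC^\eta_2$, hence is bounded, and $\int u(f-g)\ge\Lambda_R^2$ for admissible pairs. The pair $(0,-1)$ shows that $\int u>0$. With $w=u/\int u$ we get $\int w(f-g)\ge\Lambda_R\|w\|_2$. Let $b$ be the infimum of $\int wf$ over admissible $f$, and apply the last inequality to $g-g(0)-1$.
\end{proof}

\subsubsection{Reduction to a regression model}

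Fix a filter $a$, a level $H'\in(H,\eta\wedge\overline H)$ and an exponent $\alpha$ with $\gamma<\alpha<\min(2\gamma,1-\gamma)$. Let $m=\lfloor n^\alpha\rfloor$. Then $1/m$ and $(m/n)^{\eta_1}$ are $O(n^{-\gamma-c})$.

Partition $\{0,\dots,n-q\}$ into blocks with sizes between $m$ and $2m$. Associate with $I$ the time interval $\bigcup_{i\in I}[t_i,t_{i+1})$, the last one being extended up to $1$. For $t$ in this interval, let $Y(t)\in[\underline H/2,H']$ be the image under $v_n^{-1}$ of the projection of $Q_I$ onto $[v_n(H'),v_n(\underline H/2)]$. This is well defined, because $(\ln v_n)'=-2\ln n+O(1)$ on compact subsets of $(0,1)$.

Put $G_i=U_i/\sqrt{v_n(h_i)}$ and $\bar Z_I=|I|^{-1}\sum_{i\in I}(G_i^2-1)$. W.o.p., $|\bar Z_I|\le m^{-1/2}\ln^2n$ and $\Xi\le\ln n$. The middle term in Lemma \ref{freeze} is at most $n^{-2h_I}m^{-1}\ln^4n+n^{-2\eta_2}$. Therefore
\[
Q_I=v_n(h(t))\big(1+\bar Z_I+O(n^{-\gamma-c})\big)+O(\Xi^2n^{-2\eta_2}).
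\]
Taking logarithms and using $\bar Z_I^2=O(n^{-\gamma-c})$, we obtain w.o.p., uniformly in $t$,
\begin{align}
Y(t)&=h(t)\wedge H'+O(n^{-c}),\label{crude}\\
Y(t)&=h(t)+\zeta(t)+O(e_n')\qquad\text{if }h(t)\le\hmin+2/\ln n,\label{fine}
\end{align}
where $\zeta(t):=\bar Z_I/(\ln v_n)'(h(t))$ and $e_n':=n^{-\gamma-c}+\Xi^2n^{-\beta}/\ln n$.

Next we choose the filter. Fix $\varepsilon>0$ and $K_0\in[\underline H,H]$. The second differences of an fBm with index $K_0$ have a continuous spectral density $\mathsf f$, which is positive on $[-\pi,\pi]\setminus\{0\}$. Compose $(1,-2,1)$ with a finite moving average whose transfer function approximates $(\mathsf f+\varsigma)^{-1/2}$ uniformly, and let $\varsigma\to0$. The resulting spectral densities tend to $1$ boundedly and almost everywhere. By Parseval's identity and \eqref{decay}, there are a filter $a$ and a neighbourhood $O$ of $K_0$ with
\begin{equation}\label{white}
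\sum_{l\in\Z}\sup_{K,K'\in O}r_a(K,K',l)^2\le1+\varepsilon .
\end{equation}
Finitely many such sets $O$ cover $[\underline H,H]$. By \eqref{crude}, the statistic $\min_tY(t)$ computed with second differences is w.o.p.\ within $O(n^{-c})$ of $\hmin$. Using a Lebesgue number of the cover, we can thus select from the data a pair $(a,O)$ such that, w.o.p., $O$ contains $[\hmin-c,\hmin+c]$.

It suffices to construct, for each fixed pair, an estimator $T$ whose error is at most $\rho/2$ plus a remainder of small expectation whenever $O\supset[\hmin-c,\hmin+c]$, with $\rho$ independent of the pair. The finitely many remainders can then be added.

\subsubsection{The estimator and its risk}

Take $w$ and $b$ from Lemma \ref{ext}. Define $\rho$ and $\delta$ by
\begin{equation}\label{rhoup}
\rho=L\delta^\eta,\qquad (2\eta+1)\Lambda_R^2\,\rho^2n\delta\ln n=(1+2\varepsilon)^2 .
\end{equation}
At \emph{interior} grid points $t\in[R\delta,1-R\delta]$, put
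\[
\widehat h(t):=\int w(x)Y(t+\delta x)\,dx+\rho(\Lambda_R\|w\|_2-b).
\]
At the other grid points put $\widehat h(t):=\int w_0(x)Y(t\pm\delta'x)\,dx$, with the sign pointing into $[0,1]$. Here $\delta'=\delta/\sqrt{\ln n}$, and $w_0$ is a smooth kernel supported in $[0,1]$ that reproduces polynomials of degree $k$. Our estimator is
\[
T:=\min_{0\le i\le n}\widehat h(t_i)-\rho/2 .
\]
By \eqref{crude}, the minimum is attained w.o.p.\ in $\mathcal G:=\{t_i:h_i\le\hmin+1/\ln n\}$. For $t\in\mathcal G$, \eqref{fine} applies on the whole smoothing window. Hence $\widehat h(t)=\bar h(t)+\bar\zeta(t)+O(e_n')$, where $\bar h$ is $\widehat h$ computed from $h$ instead of $Y$, and $\bar\zeta$ is the kernel average of $\zeta$.

At boundary points $\bar h(t)=h(t)+o(\rho)$. At interior points, Lemma \ref{ext}(c) applied to $(h(t+\delta\,\cdot)-\hmin)/\rho$ gives
\[
\hmin+\rho\Lambda_R\|w\|_2\le\bar h(t)\le h(t)+\rho .
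\]
Let $t_*$ minimize $h$ over the grid, so that $h(t_*)=\hmin+o(\rho)$. Then w.o.p.
\begin{equation}\label{Terr}
|T-\hmin|\le\frac\rho2+o(\rho)+Ce_n'+|\bar\zeta(t_*)|
+\Big(\max_{\mathcal G,\text{ interior}}|\bar\zeta|-\rho\Lambda_R\|w\|_2\Big)_+
+\max_{\mathcal G,\text{ boundary}}|\bar\zeta| .
\end{equation}

We show that the last three terms have expectation $o(\rho)$. For a bounded kernel $\varphi$ and a bandwidth $d$, we have $\int\varphi(x)\zeta(t+xd)\,dx=\sum_iz_i(G_i^2-1)$ with deterministic weights. The Cauchy--Schwarz inequality on each block gives
\[
\sum_iz_i^2\le\frac{(1+o(1))\|\varphi\|_2^2}{4nd\ln^2n},\qquad |z_i|\le\frac{C\|\varphi\|_\infty}{nd\ln n}.
\]
For windows around points of $\mathcal G$, \eqref{white} bounds the variance by $2(1+\varepsilon)\sum z_i^2$. By \eqref{decay}, the eigenvalues of the quadratic form are $O(\max|z_i|)$. So the second term in \eqref{quad} is $o(\rho)$ for $x\le\ln^2n$ and $d\in\{\delta,\delta'\}$. The variance bound also gives $\E|\bar\zeta(t_*)|=o(\rho)$.

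The interior points of $\mathcal G$ contain a $(\delta/\ln n)$-net of cardinality at most $n^{1/(2\eta+1)+o(1)}$. Apply \eqref{quad} with $x=(1+\varepsilon)\ln n/(2\eta+1)$. With probability $1-O(n^{-c})$, on the net,
\[
|\bar\zeta|\le\frac{1+\varepsilon+o(1)}{1+2\varepsilon}\,\rho\Lambda_R\|w\|_2 .
\]
The difference between the values of $\bar\zeta$ at a grid point and at the nearest net point corresponds to a kernel with $\|\varphi\|_2=o(1)$, by continuity of translations in $L^2$. Taking $x=2\ln n$, all these differences are $o(\rho)$ with probability $1-O(1/n)$. Since also $\max_{\mathcal G}|\bar\zeta|\le\rho\ln n$ w.o.p., the interior term in \eqref{Terr} has expectation $o(\rho)$.

At boundary points the standard deviation is $O(\rho\ln^{-1/4}n)$. A $(\delta'/\ln n)$-net has $O(\ln^{3/2}n)$ points, and the differences correspond to $\|\varphi\|_2=O(1/\ln n)$. By \eqref{quad}, the last term of \eqref{Terr} has expectation $O(\rho\ln^{-1/4}n\,\sqrt{\ln\ln n})+o(\rho)=o(\rho)$.

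We have proved that
\[
\cR_n\le(1+o(1))\rho/2+Cn^{-\beta}/\ln n .
\]
If $\beta<\gamma$, the second term dominates. If $\beta\ge\gamma$, it is $o(\rho)$, and we let $\varepsilon\to0$ and $R\to\infty$ in \eqref{rhoup}. This gives all the upper bounds. \qed

\subsection{Proof of Theorem \ref{main}: lower bounds}

We use Le Cam's inequality in the following form. Suppose that the target is at most $x$ under one prior on $\cH$ and at least $x+\rho$ under another. Then the minimax risk is at least $\frac\rho2(1-\mathrm{TV})$, where $\mathrm{TV}$ is the total variation distance between the two mixture laws of the data.

\subsubsection{Local perturbations of an fBm}

In both constructions we shall have $n^{c-1}\le\delta\le n^{-c}$ and $\rho\asymp\delta^\eta$. Put
\[
N:=n\delta,\qquad\theta:=\rho\ln n,\qquad s:=H+\tfrac12,\qquad \mu(x):=c_H^{-2}|x|^{-2s}.
\]
Since $H<\eta$, we have $\theta\delta^{-H}=O(n^{-c})$. After rescaling $W$,
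\[
n^H\B(j/n,H+z)=\int(e^{\ii jx}-1)\,\omega(z,x)\sqrt{\mu(x)}\,W(dx),\qquad \omega(z,x):=\frac{c_H}{c_{H+z}}|nx|^{-z}.
\]
Extend $h$ by $H$ outside $[0,1]$. For $\varphi\in L^2(\mu)$ and $j\in\Z$, let
\[
(T_h\varphi)_j:=\int(e^{\ii jx}-1)\,\omega(h(j/n)-H,x)\,\varphi(x)\mu(x)\,dx .
\]
The covariance matrix $\Sigma_h$ of $X^h:=(n^HB^h_{j/n})_{1\le j\le n}$ is $T_hT_h^*$, where $T_h$ is restricted to the coordinates $1,\dots,n$. This restriction is understood whenever an $n\times n$ matrix is applied. If $\Sigma_h$ is invertible, then $|\Sigma_h^{-1/2}T_h\varphi|\le\|\varphi\|_{L^2(\mu)}$.

Let $F(\lambda):=\sum_l\mu(\lambda+2\pi l)$ and $\br\lambda:=\operatorname{dist}(\lambda,2\pi\Z)+1/N$. The function $1/F$ is continuous, and $1/F+N^{-2s}\asymp\br\lambda^{2s}$. Write $y\in\ell^2(\Z)$ as $y_j=\int_{-\pi}^\pi e^{\ii j\lambda}\widehat y(\lambda)\,d\lambda$ with $\widehat y$ periodic, and define
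\begin{equation}\label{norm}
\|y\|_*^2:=\int_{-\pi}^\pi|\widehat y|^2\Big(\frac1F+N^{-2s}\Big)
\asymp N^{-2s}\sum_j|y_j|^2+\sum_{1\le d\le N}d^{-2s-1}\sum_j|y_{j+d}-2y_j+y_{j-d}|^2 .
\end{equation}
The equivalence holds because $N^{-2s}+\sum_{d\le N}d^{-2s-1}|e^{\ii d\lambda}-1|^4\asymp\br\lambda^{2s}$. Operators with values in sequences are measured in the norm $\|\cdot\|_*$. The Cauchy--Schwarz inequality gives $\int_{-\pi}^\pi|\widehat y|\le CN^H\|y\|_*$. By periodization,
\begin{equation}\label{CM}
T_H(\widehat y/F)=y-y_0,\qquad \|\widehat y/F\|_{L^2(\mu)}\le\|y\|_*,\qquad\text{and so}\qquad|\Sigma_H^{-1/2}(y-y_0)|\le\|y\|_* .
\end{equation}

A \emph{bump} is a sequence $u_j=\phi((j-nt)/N)$ supported in $\{1,\dots,n\}$, where the profile $\phi$ is smooth and supported in a fixed compact set. Summation by parts gives $|\widehat u(\lambda)|\le C_r\|\phi\|_{C^r}N(N\br\lambda)^{-r}$ for every $r$. Together with Peetre's inequality $\br{\lambda+x}\le2N\br\lambda\br x$, this yields
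\begin{equation}\label{bump}
\|uy\|_*\le C\|y\|_*,\qquad \|ue^{\ii x\cdot}\|_*^2\le CN\br x^{2s},\qquad
\|u(e^{\ii x\cdot}-1)\|_*^2\le CN\br x^{2s}(1\wedge n|x|)^2 .
\end{equation}
For the last bound when $|x|\le1/n$, note that $u(e^{\ii x\cdot}-1)$ is a bump whose profile has $C^4$ norm $O(n|x|)$. The bounds on the three norms are proportional to $\|\phi\|_{C^4}$.

Let $\Omega(x):=\max(|nx|,|nx|^{-1})^{1/\ln n}$. For a function $\sigma$, write $A_{u,\sigma}\varphi:=u\,T_H(\sigma\varphi)$. A change of variables gives $\int(1\wedge n|x|)^2\Omega^2\mu\le Cn^{2H}$. So for $|\sigma|\le C\Omega$, \eqref{bump} implies
\begin{equation}\label{HS}
\|A_{u,\sigma}\|_{\HS}^2=\int\|u(e^{\ii x\cdot}-1)\|_*^2\,|\sigma|^2\mu\,dx
\le C\delta^{-2H}+CN\int_{|x|>1/N}|\sigma|^2(1\wedge|x|^{-2s})\,dx ,
\end{equation}
where the first term comes from $|x|\le1/N$. Finally, let $\omega_1(x):=\partial_z\omega(0,x)=-\ln|nx|-c_H'/c_H$.

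\begin{lem}\label{pert}
Let $h(j/n)=H+\rho u_j$, where $u$ is a bump with a fixed profile, and let $D=T_h-T_H$. Then
\[
\|D\|_{\op}\le C\theta\delta^{-H},\qquad \|D(\widehat y/F)\|_*\le C\theta\|y\|_*,\qquad
\|D-\rho A_{u,\omega_1}\|_{\HS}\le C\theta^2(\sqrt N+\delta^{-H}).
\]
\end{lem}

\begin{proof}
First consider $A_{u,\sigma}\varphi$ with $|\sigma|\le\Omega$. The frequencies $|x|>1/N$ contribute $u(z-z_0)$, where $\widehat z$ is the periodization of $\sigma\varphi\mu1_{\{|x|>1/N\}}$. By Cauchy--Schwarz,
\[
|\widehat z(\lambda)|^2\le C\br\lambda^{-2s}\sum_l(|\varphi|^2\mu)(\lambda+2\pi l).
\]
Hence $\|z\|_*\le C\|\varphi\|$ and $|z_0|\le CN^H\|\varphi\|$. As $\|u\|_*\le CN^{-H}$, this contribution has norm at most $C\|\varphi\|$. By \eqref{bump}, the other frequencies contribute at most
\[
CN^{-H}\int_{|x|\le1/N}(1\wedge n|x|)\,\Omega\,|\varphi|\,\mu\,dx .
\]
This is at most $C\delta^{-H}\|\varphi\|$ in general. For $\varphi=\widehat y/F$ it is at most $CN^{-H}\int_{-\pi}^\pi|\widehat y|\le C\|y\|_*$.

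Now expand $\omega(z,x)=1+\sum_{p\ge1}z^p\omega_p(x)$. Cauchy's estimate on the circle $|z|=1/\ln n$ gives $|\omega_p|\le C\Omega\ln^pn$. We have $D=\sum_{p\ge1}\rho^pA_{u^p,\omega_p}$ and $\|\phi^p\|_{C^4}\le C^p$. Summing the bounds just obtained over $p\ge1$, and the bound from \eqref{HS} over $p\ge2$, proves the lemma.
\end{proof}

\subsubsection{The case $\beta\ge\gamma$}

Take $f,g$ as in Lemma \ref{ext}(a), with $\Lambda':=\|f-g\|_2$ close to $\Lambda$. Define $\rho$ and $\delta$ by
\[
\rho=L\delta^\eta,\qquad(2\eta+1)\Lambda'^2\rho^2n\delta\ln n=1-\varepsilon .
\]
Choose $M\asymp1/\delta$ points $x_l\in[1/4,3/4]$, spaced by a large fixed multiple of $\delta$, and put
\[
h^{(0)}(t):=H+\rho\sum_{l=1}^Mf\Big(\frac{t-x_l}\delta\Big),\qquad
h^{(l)}(t):=h^{(0)}(t)+\rho\,(g-f)\Big(\frac{t-x_l}\delta\Big).
\]
Since $f^{(k)}$ and $g^{(k)}$ are bounded, a large spacing ensures that all these functions lie in $\cH$. It also ensures that the supports are more than $2\delta$ apart. We have $\min h^{(0)}=H$ and $\min h^{(l)}\le H-\rho$. Write $T_l$, $\Sigma_l$ and $\PP_l$ for the corresponding operators, covariances and laws.

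\medskip\noindent\emph{Step 1: the covariance under $h^{(0)}$.}
Let $\mathcal Sy:=(T_0-T_H)(\widehat y/F)$, an operator on $\{y\in\ell^2:y_0=0\}$. It vanishes if $\eta\le1$. If $\eta>1$, Lemma \ref{pert} bounds its norm by $CM\theta\to0$. For $y_0=0$ and $z=(I+\mathcal S)^{-1}y$ we have $y=T_0(\widehat z/F)$. Hence $\Sigma_0$ is invertible and
\begin{equation}\label{CM0}
|\Sigma_0^{-1/2}y|\le(1+o(1))\|y\|_*\qquad\text{when }y_0=0 .
\end{equation}

\noindent\emph{Step 2: one alternative.}
Let $u$ be the bump with profile $g-f$ at $x_l$. Then $|\widehat u|^2/N$ is an approximate identity whose mass tends to $\Lambda'^2/(2\pi)$, and $\|u\|_*^2/N\to0$. So for $x\notin2\pi\Z$,
\[
\frac1N\|u(e^{\ii x\cdot}-1)\|_*^2\,\frac{\omega_1(x)^2}{\ln^2n}\,\mu(x)\longrightarrow\frac{\Lambda'^2\mu(x)}{2\pi F(x)} .
\]
On $\{|x|>1/N\}$ the left side is dominated by $C(1\wedge|x|^{-1-H})$. Moreover $\int_\R\mu/F=2\pi$. Put $E_l:=\Sigma_0^{-1/2}(T_l-T_0)$. From Lemma \ref{pert}, \eqref{HS}, \eqref{CM0} and $N\theta^2\asymp\ln n$ we get, uniformly in $l$,
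\[
\|E_l\|_{\op}=O(n^{-c}),\qquad
\|E_l\|_{\HS}^2\le(1+o(1))\|T_l-T_0\|_{\HS}^2=(1+o(1))\Lambda'^2N\theta^2=(1-\varepsilon+o(1))\ln M .
\]
Let $A:=\Sigma_0^{-1/2}T_0$, so that $AA^*=I$. Then $\Sigma_0^{-1/2}\Sigma_l\Sigma_0^{-1/2}=I+\Delta_l$, where
\[
\Delta_l=\Delta_l'+E_lE_l^*,\qquad\Delta_l':=AE_l^*+E_lA^* .
\]
Thus $\|\Delta_l\|_{\op}=O(n^{-c})$ and $\|\Delta_l\|_{\HS}\le(2+o(1))\|E_l\|_{\HS}$. Under $\PP_l$, the logarithm of $\mathcal L_l:=d\PP_l/d\PP_0$ has mean $\frac14(1+o(1))\|\Delta_l\|_{\HS}^2$ and variance $\frac12\|\Delta_l\|_{\HS}^2$. By Chebyshev's inequality,
\begin{equation}\label{trunc}
\max_l\PP_l(\mathcal L_l>M^{1-\varepsilon/2})\to0 .
\end{equation}

\noindent\emph{Step 3: a nearly orthogonal subfamily.}
The ranges of the operators $T_l-T_0$ are mutually orthogonal for the equivalent norm in \eqref{norm}. Hence $\|\sum_lz_l\Delta_l'\|_{\HS}^2\le C\ln n\sum_lz_l^2$ for all real $z_l$. The Gram matrix $(\tr\Delta_l'\Delta_{l'}')$ therefore has norm $O(\ln n)$, and each of its rows has $O(\ln^4n)$ entries of modulus larger than $1/\ln n$.

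A greedy selection gives $M'\ge cM/\ln^4n$ indices for which all off-diagonal entries have modulus at most $1/\ln n$. Since $\|E_lE_l^*\|_{\HS}=O(n^{-c})$, distinct selected indices satisfy $\tr\Delta_l\Delta_{l'}\to0$ and $\|\Delta_l\Delta_{l'}\|_{\HS}\to0$ uniformly. A Gaussian integration now gives
\[
\E_0[\mathcal L_l\mathcal L_{l'}]=\det(I-\Delta_l\Delta_{l'})^{-1/2}\to1 .
\]
Consider the average of $\mathcal L_l1\{\mathcal L_l\le M^{1-\varepsilon/2}\}$ over the selected indices. Its $\PP_0$-mean tends to $1$ by \eqref{trunc}. Its second moment is at most $M^{1-\varepsilon/2}/M'+1+o(1)$. So it converges to $1$ in $L^2(\PP_0)$, and the distance between $\PP_0$ and the uniform mixture of the selected $\PP_l$ tends to zero.

Thus $\cR_n\ge(1-o(1))\rho/2$. Letting $\varepsilon\to0$ and $\Lambda'\to\Lambda$ completes the proof of (i). \qed

\subsubsection{The case $\beta<\gamma$}

Fix any $\beta'\in(\gamma_*,\gamma)$ with $\beta'\ge\beta$. We prove the lower bound $cn^{-\beta'}/\ln n$ for both $\hmin$ and $h(1/2)$. The choice $\beta'=\beta$ then gives (ii), and $\beta'\downarrow\gamma_*$ gives (iii).

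Let $\delta:=(n^{-\beta'}/\ln n)^{1/\eta}$ and $\rho:=\kappa\delta^\eta$, where $\kappa>0$ is a small constant. Then $\theta=\kappa n^{-\beta'}$. The inequalities $H<\eta<2H$ and $\beta'>\gamma_*$ show that
\begin{equation}\label{small}
\theta\delta^{-H},\qquad\delta^{2H}/\theta,\qquad N\theta\delta^{2H},\qquad N\theta^3\qquad\text{are all }O(n^{-c}).
\end{equation}
The fourth quantity is the third times the square of the first. Fix $\phi\in C_c^\infty((-1,1))$ with $0\le\phi\le1=\phi(0)$, and set
\[
u_j:=\phi((j-n/2)/N),\qquad Z:=\partial_K\B(1/2,H).
\]

\noindent\emph{Step 1: the priors.}
With $\bar x:=(x^2+N^{-2})^{1/2}$, define
\[
\psi(x):=\big(\ln(n\bar x)+c_H'/c_H\big)\mu(\bar x),\qquad P(\lambda):=\sum_l\psi(\lambda+2\pi l),\qquad p_j:=\int_{-\pi}^\pi e^{\ii j\lambda}P(\lambda)\,d\lambda .
\]
Since $n\bar x\ge1/\delta\ge n^c$, we have
\begin{equation}\label{P}
P\asymp\br\lambda^{-2s}\ln n,\qquad|P^{(r)}|\le C_r\br\lambda^{-2s-r}\ln n .
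\end{equation}
We construct a bounded random function whose covariance on $\Z$ is $p$. Take a dyadic partition $\sum_{l=0}^{l_*}\chi_l^2=1$ by smooth, even, $2\pi$-periodic functions with the following properties: $2^{l_*}\asymp N$, $|\chi_l^{(r)}|\le C_r2^{lr}$, $\br\lambda\asymp2^{-l}$ on the support of $\chi_l$, and for $l\ge1$ this support lies in $(-\pi2^{-l},\pi2^{-l})$ modulo $2\pi$. Let
\[
b_l(x):=\Big(\frac{2^l}{2\pi}\Big)^{1/2}\int_{-\pi}^\pi e^{\ii x\lambda}\chi_l(\lambda)\sqrt{P(\lambda)}\,d\lambda .
\]
For $l=0$ use this formula only at the integers, and interpolate by translates of a fixed smooth function supported in $(-\frac12,\frac12)$. Two integrations by parts give
\begin{equation}\label{bl}
|b_l^{(r)}(x)|\le C_r\sqrt{\ln n}\;2^{l(H-r)}(1+2^{-l}|x|)^{-2}.
\end{equation}

Let $\xi_{lm}$ be independent variables taking the values $-\sqrt3,0,\sqrt3$ with probabilities $\frac16,\frac23,\frac16$. Their first five moments are those of $\mathcal N(0,1)$. Let $\tau$ be uniform on $[0,1]$, with $\tau$, $(\xi_{lm})$ and $W$ independent. Put
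\[
S(x):=\sum_{l=0}^{l_*}\sum_{m\in\Z}\xi_{lm}b_l(x-2^lm),\qquad
\nu(t):=n^{-H}\sqrt{2\rho\tau}\;\phi\Big(\frac{t-1/2}\delta\Big)S(nt).
\]
Parseval's identity on each interval $[-\pi2^{-l},\pi2^{-l}]$ gives $\E[S(i)S(j)]=p_{i-j}$ for $i,j\in\Z$. By \eqref{bl}, the $r$th derivative of the $l$th component of $\nu$ is bounded by $C_r\sqrt\theta\,(2^l/n)^{H-r}$. Summing geometric series, we find that for every realization
\begin{equation}\label{nu}
\|\nu\|_\infty\le C\sqrt\theta\,\delta^H=o(\rho),\qquad|\nu(t)-\nu(t')|\le C\sqrt\theta\,|t-t'|^H .
\end{equation}
In the same way, the $\eta$-H\"older constant of $\nu$ is at most $C\sqrt\theta\,n^{\eta-H}\le C\sqrt\kappa$, with $C$ independent of $\kappa$. For small $\kappa$, the random functions
\[
h^\iota(t):=H-\iota\rho\,\phi^2\Big(\frac{t-1/2}\delta\Big)+\nu(t),\qquad\iota\in\{0,1\},
\]
therefore lie in $\cH$. Both $\min h^\iota$ and $h^\iota(1/2)$ equal $H-\iota\rho+o(\rho)$. It remains to bound the distance between the two mixture laws away from $1$.

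\medskip\noindent\emph{Step 2: the fBm on $[0,1]$ does not determine $Z$.}
Take a nonzero $y\in C_c^\infty((2,3))$ with $y\ge0$, and write $y(t)=\int e^{\ii tx}\check y(x)\,dx$. By \eqref{field} there is a Wiener integral $G$ with
\[
\E[G\,\B(t,K)]=\frac{c_H}{c_K}\int(e^{\ii tx}-1)|x|^{H-K}\check y(x)\,dx .
\]
For $K=H$ and $t\in[0,1]$ this equals $y(t)-y(0)=0$. The convolution kernel of the Fourier multiplier $\ln|x|$ equals $-1/(2|t|)$ away from the origin. Hence
\[
\E[GZ]=\frac12\int y(v)\Big(\frac1{v-1/2}-\frac1v\Big)dv>0 .
\]
So $Z$ makes a positive angle with the closed span of $\{\B(t,H):t\in[0,1]\}$. Uniformly in $n$, it follows that
\begin{equation}\label{angle}
\text{the covariance matrix of }(X^H,Z)\text{ is at least }c\operatorname{diag}(\Sigma_H,1).
\end{equation}

\noindent\emph{Step 3: linearization.}
In this step and the next we fix $\tau$ and $(\xi_{lm})$; all bounds are uniform in them. Let $\widetilde Z_j:=\int e^{\ii jx}\psi(x)\mu(x)^{-1/2}W(dx)$. This is a stationary sequence with spectral density at most $C\br\lambda^{-2s}\ln^2n$. We claim that
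\begin{equation}\label{lin}
X^{h^\iota}=X^H+\iota\rho u^2\widetilde Z+\sqrt{2\rho\tau}\,Z\,uS+\mathcal E,\qquad\E\|\mathcal E\|_*^2\to0 ,
\end{equation}
where $\mathcal E$ is supported in the support of $u$.

Consider first the deterministic perturbation $-\rho u^2$. By Lemma \ref{pert}, replacing it by its linear term causes an error of mean square norm at most $C\theta^4(N+\delta^{-2H})$. Next,
\[
|\omega_1+\psi/\mu|\le C\Omega\,\big(1\wedge(N|x|)^{-2}\big)\ln n .
\]
So by \eqref{HS}, replacing $-\omega_1$ by $\psi/\mu$ costs at most $C\theta^2\delta^{-2H}$. What remains is $\rho u^2(\widetilde Z-\widetilde Z_0)$, and $\E\|\rho u^2\widetilde Z_0\|_*^2\le C\theta^2$. All three errors tend to zero by \eqref{small}.

Adding $\nu$ to the Hurst function adds $n^H\nu(t_j)(Z+V_j)$ to the $j$th coordinate, where now
\[
V_j:=\int_0^1\partial_K\B\big(t_j,H-\iota\rho u_j^2+v\nu(t_j)\big)\,dv-Z .
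\]
The second argument of $\partial_K\B$ lies within $2\rho$ of $H$. As a function of $t_j$ it has a bounded $H$-H\"older constant, by \eqref{nu} and $\rho\le\delta^H$. Thus \eqref{incr} gives, for $i,j$ within $2N$ of $n/2$,
\[
\|V_j\|_{L^2(\PP)}\le C\delta^H\ln n,\qquad\|V_i-V_j\|_{L^2(\PP)}\le C|t_i-t_j|^H\ln n .
\]
The sequence $y_j=n^H\nu(t_j)V_j$ has $O(N)$ nonzero terms. By \eqref{nu}, for $1\le d\le N$,
\[
\E y_j^2\le CN^{2H}\theta\delta^{2H}\ln^2n,\qquad\E(y_{j+d}-y_j)^2\le Cd^{2H}\theta\delta^{2H}\ln^2n .
\]
Now \eqref{norm} and \eqref{small} give $\E\|y\|_*^2\le CN\theta\delta^{2H}\ln^2n\to0$. This proves \eqref{lin}.

\medskip\noindent\emph{Step 4: a dip of $h$ acts as independent noise.}
Let $S'$ be a centered Gaussian sequence with covariance $p$, independent of everything else. We show that the Gaussian vectors
\begin{equation}\label{pair}
(X^H+\iota\rho u^2\widetilde Z+\mathcal E,\ Z)\qquad\text{and}\qquad(X^H+\iota\sqrt{2\rho}\,uS',\ Z)
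\end{equation}
are at total variation distance $o(1)$. The second one has covariance at least $c\operatorname{diag}(\Sigma_H,1)$, by \eqref{angle}. By the Gaussian formula for the Kullback--Leibler divergence and Pinsker's inequality, it suffices to prove the following: the difference of the two covariance matrices, multiplied on both sides by $\operatorname{diag}(\Sigma_H^{-1/2},1)$, has Hilbert--Schmidt norm $o(1)$.

After this normalization, each term of the first vector is the image of $W$ under a linear operator. For $X^H$ and $Z$ the operator is bounded. For $\mathcal E$ it has Hilbert--Schmidt norm $o(1)$, by \eqref{CM} and \eqref{lin}. For $\rho u^2\widetilde Z$ it has operator norm $O(\theta)$ and Hilbert--Schmidt norm $O(\theta\sqrt N)$, by \eqref{CM}, \eqref{bump} and the bound on the spectral density of $\widetilde Z$. Since $\theta^2\sqrt N\to0$, we may discard all terms involving $\mathcal E$, the covariance of $\rho u^2\widetilde Z$, and its covariance with $Z$.

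Nothing is left if $\iota=0$. If $\iota=1$, we use $\E[X^H_i\widetilde Z_j]=p_{i-j}-p_j$ and $u_0=0$. The remaining difference has entries
\[
\rho\,(\Theta_{ij}-\Theta_{i0}-\Theta_{0j}+\Theta_{00}),\qquad\Theta_{ij}:=(u_i-u_j)^2p_{i-j}.
\]
By \eqref{CM}, applied in each index, its squared normalized Hilbert--Schmidt norm is at most
\begin{equation}\label{comm}
C\rho^2\iint_{[-\pi,\pi]^2}\br\lambda^{2s}\br{\lambda'}^{2s}\,|\widehat\Theta(\lambda,\lambda')|^2\,d\lambda\,d\lambda' .
\end{equation}
Here $\Theta_{ij}=\iint e^{\ii(i\lambda-j\lambda')}\widehat\Theta(\lambda,\lambda')\,d\lambda\,d\lambda'$, and expanding the square shows that
\[
\widehat\Theta(\lambda,\lambda')=\int_{-\pi}^\pi\widehat u(\lambda-x)\,\widehat u(x-\lambda')\big(P(\lambda)+P(\lambda')-2P(x)\big)\,dx .
\]
The mean value theorem, \eqref{P} and Peetre's inequality give
\[
|P(\lambda)-P(x)|\le C\br x^{-2s}(N\br x)^{-1}(N\br{\lambda-x})^{2s+2}\ln n .
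\]
Using Peetre's inequality again, and the rapid decay of $\widehat u$, we obtain
\[
\br\lambda^s\br{\lambda'}^s|\widehat\Theta(\lambda,\lambda')|\le CN\,(N\br\lambda)^{-1}(N\br{\lambda-\lambda'})^{-1}\ln n .
\]
As $\int_{-\pi}^\pi(N\br\lambda)^{-2}d\lambda\le2/N$, the quantity \eqref{comm} is $O(\theta^2)$. This proves the claim about \eqref{pair}.

Apply the map $(x,z)\mapsto x+\sqrt{2\rho\tau}\,z\,uS$ to both vectors in \eqref{pair}, and average over $\tau$ and $(\xi_{lm})$. By \eqref{lin}, the mixture law of the data under the prior $\iota$ is within $o(1)$ of the law of
\begin{equation}\label{red}
X^H+\sqrt{2\rho}\,u\,(\iota S'+\sqrt\tau\,ZS).
\end{equation}

\noindent\emph{Step 5: Gaussian replacement and conclusion.}
Let $G,G'$ be standard normal variables, independent of each other and of $\xi_{lm}$. Taylor's formula for the normal density in $L^1$, together with the five matching moments, shows that $G+t\xi_{lm}$ and $G+tG'$ are at distance at most $Ct^6$.

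Put $e_{lm}:=\sqrt{2\rho}\,u\,b_l(\cdot-2^lm)$, viewed as a sequence on $\Z$. From \eqref{bump} and \eqref{P},
\[
\|e_{lm}\|_*^2\le C\theta,\qquad\sum_{l,m}\|e_{lm}\|_*^2=2\rho\int_{-\pi}^\pi\|ue^{\ii\lambda\cdot}\|_*^2P(\lambda)\,d\lambda\le CN\theta .
\]
Given $Z$, the vector $X^H$ is Gaussian with covariance at least $c\Sigma_H$, by \eqref{angle}. Condition on $Z,\tau,S'$ and on all coefficients but one. By \eqref{CM}, replacing $\xi_{lm}$ in \eqref{red} by a standard normal variable changes the law by at most $CZ^6\|e_{lm}\|_*^6$. We replace the coefficients one at a time. The passage to the infinite sum is legitimate, because its tails tend to zero in probability and translations of a Gaussian law are continuous in total variation. The total change is at most $C\,\E[Z^6]\,N\theta^3\to0$.

After the replacement, \eqref{red} has the law of
\[
X^H+\sqrt{2\rho\,(\iota+\tau Z^2)}\;uS' .
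\]
Given $W$ and $S'$, the variable $\iota+\tau Z^2$ is uniform on $[\iota,\iota+Z^2]$. For $\iota=0$ and $\iota=1$ these uniform laws are at distance $1\wedge Z^{-2}$. The distance between the two mixture laws is therefore at most $\E[1\wedge Z^{-2}]+o(1)$.

Since $Z$ is a nondegenerate Gaussian variable whose law does not depend on $n$, we have $\E[1\wedge Z^{-2}]<1$. Le Cam's inequality gives the lower bound $c\rho\asymp n^{-\beta'}/\ln n$ for both $\hmin$ and $h(1/2)$. This completes the proof of Theorem \ref{main}. \qed

\end{document}
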